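# The Price of Continuity in Minimax Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching adaptive controllers are compared with continuous ones in terms of worst-case $\ell_2$-gain. The plants are linear, discrete-time and fully measured. The controllers are deterministic, with arbitrary memory and time variation. For every $m$, we construct a finite set of models with $m$ inputs on which least-squares switching has gain at most $1000$, while every continuous controller has gain at least $2^{m-2}$. The obstruction is the Borsuk–Ulam theorem. Conversely, under a fixed bound on the system matrices and on the gains achievable with a known model, a continuous controller attains gain $2^{O(m)}$ in every state dimension. For $N$ models and a sufficiently large fixed bound, the worst-case price of continuity is $2^{\Theta(\min\{m,\sqrt{\log N}\})}$, up to a factor polynomial in $m$. Finally, no algorithm approximates the optimal gain of continuous control within a constant factor, even for finite sets of stable models.

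**Keywords:** adaptive control, switching, dual control, fundamental limitations

## 1. Introduction

Adaptive control has two traditions. In the first, represented by the self-tuning regulator of Åström and Wittenmark (1973), controller parameters are adjusted gradually as data arrive. In the second, a supervisor switches among candidate controllers (Fu and Barmish, 1986; Morse, 1996). Hespanha, Liberzon and Morse (2003) explained how switching overcomes several difficulties of continuous tuning. However, the difficulties of one continuous design can often be removed by another. Nussbaum (1983) stabilized a plant with unknown input sign by smooth feedback, and Kuipers and Ioannou (2010) replaced switching by continuous mixing. This leaves a basic question: can switching achieve a performance that no continuous controller comes close to?

Worst-case gain makes the question precise. Adaptive controllers with finite gain go back to Cusumano and Poolla (1988); see also Vinnicombe (2004). Rantzer (2021) characterized the optimal gain by dynamic programming. He also gave gain bounds for a discontinuous law, which applies the feedback designed for the model with the smallest sum of squared residuals. The theory has since been extended to output feedback (Kjellqvist and Rantzer, 2024) and to randomized exploration (Rantzer, 2026). Among negative results, Shakouri, Heidema and van Waarde (2026) study the need for nonlinear dynamic feedback. Chen and Hazan (2021) prove exponential lower bounds for black-box control, but their bounds apply to switching controllers as well.

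This paper proves that Rantzer's switching law can beat every continuous controller by a factor exponential in the number of inputs. A matching upper bound shows that this is the right order. We also show that the optimal gain of continuous control is not computable.

The arguments have relatives in other areas. Brockett (1983) found a topological obstruction to continuous stabilization, which for controllable driftless systems is removed by time variation (Coron, 1992). The obstruction found here survives both time variation and memory. It is closer to the principle that a continuous device cannot always make a discrete decision in bounded time (Lamport, 2012). It is also related to topological lower bounds on branching in algorithms (Smale, 1987) and to the use of the Borsuk–Ulam theorem in approximation theory (DeVore, Howard and Micchelli, 1989).

Sections 2 and 3 contain notation and the problem statement, and Section 4 gives two preliminary results. The separation is proved in Section 5, the general upper bound in Section 6 and the uncomputability in Section 7. Two lemmas are placed in an appendix.

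## 2. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator norm of a matrix is $\|A\|$. For a sequence, $\|w\|_T^2=\sum_{t=0}^T|w_t|^2$. The unit sphere in $\mathbb R^m$ is $S^{m-1}$. Projection onto the closed ball of radius $r$ about the origin is denoted $\operatorname{sat}_r$, and $\operatorname{sat}=\operatorname{sat}_1$. Logarithms have base 2.

## 3. Minimax Adaptive Control with Continuous Feedback

Let $\mathcal M\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ be compact. For an unknown constant $(A,B)\in\mathcal M$, consider

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=\mu_t(x_0,\dots,x_t,u_0,\dots,u_{t-1}).\tag{1}
$$

Following Rantzer (2021), with unit weights on state and input, put

$$
J_\mu(x_0)=\sup_{w,A,B,T}\ \sum_{t=0}^T\left(|x_t|^2+|u_t|^2-\gamma^2|w_t|^2\right).
$$

The *gain* of $\mu$ is the infimum of all $\gamma>0$ for which $J_\mu$ is finite everywhere. Equivalently, it is the infimum of all $\gamma$ for which there is a finite function $c$ such that

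$$
\|(x,u)\|_T\le\gamma\|w\|_T+c(x_0)\tag{2}
$$

for all models, initial states, disturbances and horizons.

Call $\mu$ *continuous* if each function $\mu_t$ is continuous. Define

$$
\gamma_*(\mathcal M)=\inf_{\mu}\operatorname{gain}(\mu),\qquad
\gamma_c(\mathcal M)=\inf_{\mu\text{ continuous}}\operatorname{gain}(\mu).
$$

Clearly $1\le\gamma_*\le\gamma_c$.

No modulus of continuity is imposed. The class contains every deterministic controller with continuous update and output maps. Examples are gradient and regularized least-squares estimators followed by a continuous design map, mixtures with exponential weights, and recurrent networks with continuous activations. A clock and prescribed probing signals are allowed.

## 4. Interpolation and Perturbation

If the effect of the input is known, continuity costs nothing.

**Proposition 1.** *If, for every $j\ge0$, the matrix $A^jB$ is the same for all models in $\mathcal M$, then $\gamma_c(\mathcal M)=\gamma_*(\mathcal M)$.*

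*Proof.* Let $(Gu)_t=\sum_{\tau<t}A^{t-1-\tau}Bu_\tau$. The controller can compute $f=x-Gu$, which satisfies $f_0=x_0$ and $f_{t+1}=Af_t+w_t$. Hence a control law $\mu$ can be written as a causal map $u=\nu(f)$. For every sequence $g$ and every model, $(g+G\nu(g),\nu(g))$ is a closed-loop trajectory with disturbance $g_{t+1}-Ag_t$.

Given $f$, obtain $g$ by rounding each coordinate of each $f_t$ at random to a neighbouring point of $2^{-t}\mathbb Z$, independently and without bias. Then $\bar\nu(f)=\mathbb E\,\nu(g)$ is deterministic and causal. It is continuous, being a multilinear interpolation. Jensen's inequality shows that its trajectories satisfy

$$
\begin{aligned}
\|(x,u)\|_T^2&\le\mathbb E J_\mu(g_0)+\gamma^2\sum_{t=0}^T\mathbb E|g_{t+1}-Ag_t|^2\\
&\le\mathbb E J_\mu(g_0)+\gamma^2\|w\|_T^2+\gamma^2n(1+\|A\|^2)\sum_{t\ge0}4^{-t}.
\end{aligned}
$$

Since $g_0$ takes finitely many values, the gain has not increased. $\square$

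Any advantage of switching must therefore come from uncertainty about the response to the input. The next lemma is a small gain argument, which will let us pass from a continuum of models to a finite set.

**Lemma 2.** *Let $\mathcal M'\subset\mathcal M$. Suppose that each $(A,B)\in\mathcal M$ has some $(A',B')\in\mathcal M'$ with $\|[A-A'\;\;B-B']\|\le\delta$. Then*

$$
\gamma_c(\mathcal M')^{-1}\le\gamma_c(\mathcal M)^{-1}+\delta.
$$

*Proof.* We may assume $\gamma_c(\mathcal M')<1/\delta$. Let a continuous law satisfy (2) on $\mathcal M'$ with $\gamma<1/\delta$. A trajectory of $(A,B)$ is also a trajectory of $(A',B')$, with a disturbance of norm at most $\|w\|_T+\delta\|(x,u)\|_T$. Thus $\gamma_c(\mathcal M)\le\gamma/(1-\gamma\delta)$. Let $\gamma$ decrease to $\gamma_c(\mathcal M')$. $\square$

## 5. Systems with Input Direction Measured up to Sign

Let the state be $x=(y,Y)\in\mathbb R\times\mathbb R^{m\times m}$ and the disturbance $w=(w^y,w^Y)$. For $b\in S^{m-1}$, define the model $(A_b,B_b)$ by

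$$
y_{t+1}=2y_t+b^\top u_t+w_t^y,\qquad Y_{t+1}=bb^\top y_t+w_t^Y.\tag{3}
$$

Here $\|A_b\|=\sqrt5$ and $\|B_b\|=1$. There is a single unstable mode. Whenever it is excited, $Y$ reveals the input direction $b$ up to sign. For a nonempty compact $\mathcal B\subset S^{m-1}$, let $\mathcal M_{\mathcal B}=\{(A_b,B_b):b\in\mathcal B\}$.

**Theorem 3.** *Let $m\ge1$.*

*(a) For every $\mathcal B$, the switching law*

$$
u_t=-2y_tb_t,\qquad b_t\in\arg\min_{p\in\mathcal B}\sum_{\tau=0}^{t-1}|A_px_\tau+B_pu_\tau-x_{\tau+1}|^2\tag{4}
$$

*has gain at most $1000$ on $\mathcal M_{\mathcal B}$, however ties are broken.*

*(b) If $\mathcal B=S^{m-1}$, then $\gamma_c(\mathcal M_{\mathcal B})\ge2^{m-1}$.*

*(c) There is a set $\mathcal B$ with at most $2^{m(m+2)}$ elements such that $\gamma_c(\mathcal M_{\mathcal B})\ge2^{m-2}$.*

*Remark 1.* The law (4) is the least-squares rule of Rantzer (2021), with deadbeat feedback for each model. By (b) and (c), smoothing it produces exponential gain on these sets, however thin the smoothing layer is.

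*Remark 2.* Persistent disturbances are not needed for (b). With $x_0=(1,0)$ and $w=0$, the proof shows that every continuous law lets $y$ reach $2^{m-1}$ for some $b$. In the same situation (4) gives $\|y\|_T\le35$.

*Proof.* (a) Fix the true parameter $b$ and a horizon $T$. Put $W=\|w\|_T$ and $c_t=b^\top b_t$. The closed loop satisfies

$$
y_{t+1}=2(1-c_t)y_t+w_t^y.\tag{5}
$$

For $t\le T$, both $b$ and $b_t$ fit the data before time $t$ with residual norm at most $W$. Their predictions therefore differ by at most $2W$. Since $|b_tb_t^\top-bb^\top|^2=2(1-c_t^2)$, this gives

$$
\sum_{\tau<t}\Big[4\big((b_t-b)^\top b_\tau\big)^2+2(1-c_t^2)\Big]y_\tau^2\le4W^2.\tag{6}
$$

Divide the times $t\le T$ with $c_t<3/4$ into two classes:

$$
I_1=\{t:|c_t|<3/4\},\qquad I_2=\{t:c_t\le-3/4\}.
$$

For $t\in I_1$, the bracket in (6) is at least $7/8$. For $t,\tau\in I_2$, both $b_t$ and $b_\tau$ lie within the angle $\arccos(3/4)$ of $-b$. Hence $b_t^\top b_\tau\ge1/8$ and $(b_t-b)^\top b_\tau\ge7/8$, so the bracket is at least $49/16$.

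Call the last time in each class *exceptional*, and let $I$ consist of the other times in $I_1\cup I_2$. Applying (6) at the exceptional times gives

$$
\sum_{\tau\in I}y_\tau^2\le\left(\tfrac{32}7+\tfrac{64}{49}\right)W^2\le6W^2.
$$

The coefficient in (5) lies in $[0,4]$, and in $[0,1/2]$ outside $I_1\cup I_2$. Therefore

$$
|y_{t+1}|\le\tfrac12|y_t|+d_t+d'_t,\tag{7}
$$

where $d_t=|w_t|+3.5|y_t|\mathbf 1_{t\in I}$, while $d'_t=3.5|y_t|$ at exceptional times and $d'_t=0$ otherwise. We have $\|d\|_T\le9.6W$.

Iterate (7). By the Cauchy–Schwarz inequality, $y_0$ and $d$ together contribute at most $S=|y_0|+11.1W$ to any $|y_t|$. Thus $|y_t|\le S$ at the first exceptional time and $|y_t|\le4.5S$ at the second. It follows that $\|d'\|_T\le16.2S$ and

$$
\|y\|_T\le2\left(|y_0|+\|d\|_T+\|d'\|_T\right)\le35|y_0|+380W.
$$

Finally, $\|(x,u)\|_T\le\sqrt6\,\|y\|_T+W+|Y_0|$, which proves (a).

(b) Let a continuous law satisfy (2). Take $x_0=0$, so that $u_0$ is a fixed vector, and let $r>0$. For each $b\in S^{m-1}$, consider the data

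$$
x_1(b)=(r,0),\qquad x_t(b)=\left(2^{t-1}r,\ 2^{t-2}r\,bb^\top\right),\quad 2\le t\le m.\tag{8}
$$

Let $u_t(b)$ be the inputs that the controller produces when given these data. By induction, $u_t(b)$ is continuous in $b$ and $u_t(-b)=u_t(b)$. Hence

$$
b\longmapsto\left(b^\top u_1(b),\dots,b^\top u_{m-1}(b)\right)
$$

is a continuous odd map from $S^{m-1}$ to $\mathbb R^{m-1}$. The Borsuk–Ulam theorem states that every such map has a zero (Matoušek, 2003).

Let the true parameter be such a zero. Choose $w_0$ to produce $x_1=(r,0)$, so that $|w_0|\le r+|u_0|$, and put $w_t=0$ for $t\ge1$. None of $u_1,\dots,u_{m-1}$ affects the plant, so (8) is the actual trajectory. By (2),

$$
2^{m-1}r\le\gamma(r+|u_0|)+c(0).
$$

Letting $r\to\infty$ proves (b).

(c) By volume comparison, $S^{m-1}$ has a $2^{-m}$-net $\mathcal B$ with at most $(1+2^{m+1})^m\le2^{m(m+2)}$ points. Moreover,

$$
\|[A_b-A_p\;\;B_b-B_p]\|\le\sqrt2\,|b-p|.
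$$

Lemma 2 and (b) give $\gamma_c(\mathcal M_{\mathcal B})^{-1}\le2^{1-m}+\sqrt2\cdot2^{-m}\le2^{2-m}$. $\square$

*Remark 3.* A bounded number of branches does not restore bounded gain on the full sphere. Suppose that each $\mu_t$ selects, by an arbitrary rule, one of $q$ continuous functions of the history. Then $u_t(b)$ is selected from $q^t$ continuous even functions of $b$. If $q+\dots+q^k\le m-1$, the same argument finds a $b$ orthogonal to all of them for $t\le k$. The gain is then at least $2^k$.

## 6. A Continuous Controller for the General Case

The next theorem limits how much continuity can cost. Its hypothesis concerns each model separately.

**Theorem 4.** *For every $\beta\ge2$ there is a constant $C_\beta$ with the following property. Suppose that $\mathcal M$ is compact and that each $(A,B)\in\mathcal M$ satisfies*

$$
\|A\|\le\beta,\qquad\|B\|\le\beta,\qquad\gamma_*(\{(A,B)\})\le\beta.\tag{9}
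$$

*Then, in every state dimension,*

$$
\log\gamma_c(\mathcal M)\le C_\beta\,m.
$$

*If in addition $\mathcal M$ has at most $N$ elements, where $N\ge2$, then*

$$
\log\gamma_c(\mathcal M)\le C_\beta\left(\sqrt{\log N}+\log\min\{m,N\}\right).
$$

To combine this with Theorem 3, let $\Gamma_\beta(m,N)$ be the supremum of $\gamma_c(\mathcal M)$ over all state dimensions and all compact sets with $m$ inputs, at most $N$ models, $\|A\|,\|B\|\le\beta$ and $\gamma_*(\mathcal M)\le\beta$. The value $N=\infty$ means that the number of models is unrestricted.

**Corollary 5.** *Let $\beta\ge1000$, $m\ge1$, $2\le N\le\infty$ and $\ell=\min\{m,\sqrt{\log N}\}$. Then*

$$
\ell-4\le\log\Gamma_\beta(m,N)\le C_\beta(\ell+\log m).
$$

*Proof.* The upper bound follows from Theorem 4. For the lower bound, apply Theorem 3 with $m'=\min\{m,\lfloor\sqrt{\log N}\rfloor-1\}$ inputs, and pad $B$ with zero columns. We have $m'(m'+2)\le\log N$ and $m'-2\ge\ell-4$. If $m'<1$, the bound is trivial. $\square$

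*Proof of Theorem 4.* Throughout, $C$ denotes constants that depend only on $\beta$. We use two results from the appendix.

Lemma 7 provides a horizon $H$, a tolerance $\varepsilon$, a constant $C_0\ge1$, and matrices $G_M,Q_M$ for each model $M$. Here $G_M$ is the map from input to state over $H$ steps.

Lemma 8 provides an input sequence $v$ of length $kH$ and norm at most $D$, where $D\ge1$. The response $R_M$ of model $M$ to $v$, from rest and without disturbances, satisfies

$$
|R_M-R_{M'}|\le1\quad\Longrightarrow\quad\|G_M-G_{M'}\|\le\varepsilon.\tag{10}
$$

Put $E=k+\log D$. We will construct a continuous law with gain at most $2^{CE}$. The first claim then follows from Lemma 8(a), and the second from Lemma 8(b) with $k=\lceil\sqrt{\log N}\rceil$.

*Weights.* Choose models $M_1,\dots,M_p$ whose responses form a $1/4$-net of $\{R_M:M\in\mathcal M\}$, and let $M_0=M_1$. For an arbitrary data vector $R$, define

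$$
\phi_i(R)=\left(\tfrac34-|R-R_{M_i}|\right)_+\quad(i\ge1),\qquad
\phi_0=\Big(\tfrac14-\sum_{i\ge1}\phi_i\Big)_+,\qquad
\lambda_i=\frac{\phi_i}{\sum_{j\ge0}\phi_j}.
$$

The weights $\lambda_i$ are continuous everywhere. If $|R-R_M|\le1/4$, then $\phi_0(R)=0$, and (10) gives $\|G_{M_i}-G_M\|\le\varepsilon$ whenever $\lambda_i(R)>0$.

*The control law.* The controller repeats a cycle of fixed length $L=(k+j)H$. Count time from the beginning of a cycle and let $r=|x_0|$. If $r=0$, the input is zero throughout the cycle. Otherwise there are two phases.

1. Apply $\alpha rv$ for $kH$ steps, and form $R=(x_1,\dots,x_{kH})/(\alpha r)$.
2. For $j$ successive blocks of length $H$, apply the controller (15) with weights $\lambda_i(R)$. Pass every input through $\operatorname{sat}_{\Lambda r}$.

The constants $\alpha$, $j$ and $\Lambda\ge\alpha D$ are chosen below. The law is continuous where $r>0$. It is also continuous where $r=0$, since $|u_t|\le\Lambda r$.

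*Cycles with small disturbance.* Let $\omega$ be the norm of the disturbance during the cycle, and suppose $\omega\le r/(8C_0)$. The initial state and the disturbance contribute at most $C^kr$ to the data of the first phase. Taking $\alpha=4C^k$ thus ensures $|R-R_M|\le1/4$ for the true model $M$.

Let $s_i$ be the norm of the state after $i$ blocks of the second phase. Then $s_0\le2^{CE}r$. Without saturation, Lemma 7 gives $s_{i+1}\le s_i/2+r/8$, and hence

$$
s_i\le2^{-i}s_0+r/4.
$$

The same lemma bounds all inputs by $2^{CE}r$. We can therefore choose $\Lambda\le2^{CE}$ so that the saturation is inactive, and $j\le CE$ so that $|x_L|\le r/2$.

*Arbitrary cycles.* We always have $|u_t|\le\Lambda r$, and $L\le CE$. By (1) and (9), the norm of all states and inputs in a cycle, including $x_L$, is therefore at most $\Theta(r+\omega)$, for some $\Theta\le2^{CE}$. Using this bound when $\omega>r/(8C_0)$, we obtain in all cases

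$$
|x_L|\le r/2+\Theta(1+8C_0)\omega.
$$

Hence the initial states of the cycles starting in $[0,T]$ have total $\ell_2$-norm at most $2|x_0|+2\Theta(1+8C_0)\|w\|_T$, where time is again counted from the start. Summing over cycles gives (2) with

$$
\gamma=\Theta+2\Theta^2(1+8C_0)\le2^{CE},\qquad c(x_0)=2\Theta|x_0|.\qquad\square
$$

## 7. Uncomputability of the Optimal Continuous Gain

Dynamic programming chooses an input separately at each information state. Continuity couples these choices, and the coupling can encode an undecidable problem.

**Theorem 6.** *Fix $\kappa\ge1$. No algorithm takes a finite set $\mathcal M$ of models with rational entries and always returns a number between $\gamma_c(\mathcal M)/\kappa$ and $\kappa\gamma_c(\mathcal M)$. This holds even when $m=13$ and every $A$ is nilpotent, the state dimension being unrestricted.*

*Remark 4.* In particular, no value iteration or hierarchy of matrix inequalities can produce computable upper and lower bounds that converge to $\gamma_c$ for all finite model sets.

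*Proof.* We use the following theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner (2014). Given finite simplicial complexes $X_0\subset X$ and a simplicial map $f:X_0\to S^2$, it is undecidable whether $f$ extends continuously to $X$.

We may assume that $X_0$ is connected. To arrange this, add to both complexes a new vertex, joined by an edge to each component of $X_0$. Represent $S^2$ as the boundary of the tetrahedron with vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. Realize $X$ in the standard simplex of $\mathbb R^d$, where $d$ is the number of vertices. Then $f(\xi)=F\xi$ for a $3\times d$ matrix $F$ with entries $\pm1$, and

$$
1/\sqrt3\le|F\xi|\le\sqrt3\qquad(\xi\in X_0).
$$

The question is whether $f$ extends to a continuous map $X\to\mathbb R^3\setminus\{0\}$.

*The models.* Call $(\xi,P)$ *admissible* if either $\xi\in X$ and $P=I_3$, or $\xi\in X_0$ and $P=F\xi\xi^\top F^\top$. Fix an integer $a\ge1$. A model is specified by an admissible pair, a vector $q\in S^3$ and a sign $\sigma$. The inputs are $U\in\mathbb R^{3\times4}$ and $v\in\mathbb R$. Apart from the additive disturbance in every state, the dynamics are

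$$
\begin{aligned}
y_{t+1}&=0,& Y_{t+1}&=a(\xi,q)y_t,& z_{t+1}&=\sigma PU_tq,\\
s^1_{t+1}&=ay_t,& s^{i+1}_{t+1}&=s^i_t\quad(i=1,2,3),\\
v^1_{t+1}&=v_t,& v^2_{t+1}&=v^1_t,& e_{t+1}&=a(s^4_t+\sigma v^2_t).
\end{aligned}\tag{11}
$$

Superscripts index the delay states. Every state matrix is nilpotent. Let $\mathcal M_a$ be the resulting compact set. Following the delays gives

$$
\left|e_{t+5}-a(ay_t+\sigma v_{t+2})\right|\le2a\sum_{\tau=t}^{t+4}|w_\tau|.\tag{12}
$$

The controller thus has two steps in which to learn $\sigma$.

*Suppose that $f$ has an extension $\tilde f$.* Put $\eta=1/(48d)$. On the closed $\eta$-neighbourhood of $X$, define

$$
\pi(\xi')_i=\frac{(\xi'_i-\eta)_+}{\sum_j(\xi'_j-\eta)_+}.
$$

If $\xi\in X$ and $|\xi'-\xi|\le\eta$, then $\pi(\xi')$ lies in the smallest simplex containing $\xi$. Its $\ell_1$-distance from $\xi$ is at most $4d\eta$, so $|F\pi(\xi')-F\xi|\le\sqrt3/12$.

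Let $h=(\tilde f\circ\pi)/|\tilde f\circ\pi|$. By the Tietze theorem, $h$ extends continuously to $\mathbb R^d$ with $|h|\le1$. For admissible $(\xi,P)$,

$$
h(\xi')^\top Ph(\xi')\ge1/6\qquad\text{whenever }|\xi'-\xi|\le\eta.\tag{13}
$$

This is clear for $P=I_3$. In the other case, $h(\xi')^\top F\xi\ge1/\sqrt3-\sqrt3/12=\sqrt3/4$.

For each $t$, write $s=ay_t$. If $s=0$, take $U_{t+1}=0$ and $v_{t+2}=0$. Otherwise let $(\xi',q')=Y_{t+1}/s$ and take

$$
U_{t+1}=|s|\,h(\xi')\operatorname{sat}(q')^\top,\qquad
v_{t+2}=-s\operatorname{sat}\!\left(8h(\xi')^\top z_{t+2}/|s|\right).
$$

Set $U_0$, $v_0$ and $v_1$ to zero. Both displayed inputs are bounded by $|s|$, so the law is continuous.

If $s\ne0$ and $|w_t|+|w_{t+1}|\le\eta|s|$, then (13) gives

$$
\sigma h(\xi')^\top z_{t+2}/|s|\ge(1-\eta)/6-\eta>1/8,
$$

and hence $v_{t+2}=-\sigma s$. In all cases, therefore,

$$
|ay_t+\sigma v_{t+2}|\le\frac2\eta\left(|w_t|+|w_{t+1}|\right).
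$$

By (12), the gain from $w$ to $e$ is $O(da)$. The gain to every other signal is $O(a)$, since $y_{t+1}$ is a component of $w_t$. Thus, for an absolute constant $c_1$,

$$
\gamma_c(\mathcal M_a)\le c_1da.\tag{14}
$$

*Suppose that $f$ has no extension.* Let a continuous law satisfy (2), and take $x_0=0$. Choose $w_0$ so that $y_1=r$ and all other states vanish at time 1. Put $w_t=0$ thereafter. The input $U_1$ does not depend on the model, so we can fix $q\in S^3$ with $U_1q=0$. Then $x_2$ depends on the model only through $\xi$, and $g(\xi)=U_2q$ is a continuous map $X\to\mathbb R^3$.

There must be an admissible pair with $Pg(\xi)=0$. Otherwise $g$ has no zero on $X$ and $g^\top f$ has no zero on $X_0$. By connectedness, $g^\top f$ then has constant sign on $X_0$. A straight-line homotopy in $\mathbb R^3\setminus\{0\}$ joins $f$ to the restriction of $g$ or of $-g$. The homotopy extension property would give an extension of $f$.

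For this pair, $z_3=0$ and $e_3=0$. The states up to time 3, and hence $v_3$, are the same for both signs $\sigma$. By (12), one of the signs gives $|e_6|\ge a^2r$. Letting $r\to\infty$ in (2) proves

$$
\gamma_c(\mathcal M_a)\ge a^2.
$$

*Passage to a finite set.* Using rational points of $X$, $X_0$ and $S^3$, one can compute a finite rational set $\mathcal M\subset\mathcal M_a$ that satisfies the hypothesis of Lemma 2 with $\delta=a^{-2}$. If $f$ extends, then $\gamma_c(\mathcal M)\le c_1da$ by (14). If it does not, then $\gamma_c(\mathcal M)\ge a^2/2$. For $a>2\kappa^2c_1d$, an approximation within the factor $\kappa$ would distinguish the two cases. $\square$

## 8. Conclusions

Switching can be essential for worst-case performance in adaptive control. In Theorem 3, the controller learns at once along which line to probe, but it cannot choose a direction on that line continuously. The cost is exponential in the number of inputs, and Theorem 4 shows that this order is the worst possible for fixed $\beta$. Theorem 6 shows that the best gain of continuous control cannot in general be computed.

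The dependence on the number of models has been determined only up to a factor polynomial in $m$. With $m$ unrestricted, the bounds are $2^{\Omega(\sqrt{\log N})}$ and $N^{O(1)}$. The dependence on $\beta$ has not been optimized. Continuous-time plants, and controllers whose random choices are hidden from the adversary, are not covered.

## 9. Appendix: Mixing and Probing

Assume (9), and let $C$ denote constants depending only on $\beta$.

First consider a single model. Apply (2) with one disturbance pulse and let its size tend to infinity. This shows that the optimal linear-quadratic cost $x^\top Px$ is at most $\beta^2|x|^2$. For the optimal feedback $u=Kx$,

$$
P=I+K^\top K+(A+BK)^\top P(A+BK),\qquad I\preceq P\preceq\beta^2I.
$$

Consequently $\|K\|\le\beta$ and $\|(A+BK)^t\|\le\beta\rho^t$, where $\rho=\sqrt{1-\beta^{-2}}$. Fix $H$ so that

$$
\beta\rho^H+2\beta^4H\rho^{H-1}\le1/4.
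$$

Stack $x=(x_0,\dots,x_H)$, $u=(u_0,\dots,u_{H-1})$ and $w=(w_0,\dots,w_{H-1})$. For a model $M$, write $x=f+G_Mu$, where $f$ is the response to $x_0$ and $w$. Let $\mathbf K_M$ apply the feedback of $M$ to each of $x_0,\dots,x_{H-1}$, and put

$$
Q_M=(I-\mathbf K_MG_M)^{-1}\mathbf K_M.
$$

The matrix $G_M$ is strictly causal and $Q_M$ is causal. Both have norm at most $C$, because $(\mathbf K_MG_M)^H=0$. Given models $M_i$ and convex weights $\lambda_i$, define a causal controller by

$$
u=\hat Q(x-\hat Gu),\qquad(\hat G,\hat Q)=\sum_i\lambda_i(G_{M_i},Q_{M_i}).\tag{15}
$$

This is the internal model parametrization (Zames, 1981).

**Lemma 7.** *There are $\varepsilon\in(0,1]$ and $C_0\ge1$, depending only on $\beta$, with the following property. If the true model $M$ satisfies $\|G_{M_i}-G_M\|\le\varepsilon$ whenever $\lambda_i>0$, then (15) gives*

$$
|u|\le C_0(|x_0|+|w|),\qquad|x_H|\le\tfrac12|x_0|+C_0|w|.
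$$

*Proof.* Omit the subscript $M$, and write $i$ for $M_i$. We have

$$
u=\hat Qf+\hat Q(G-\hat G)u,\qquad|f|\le C(|x_0|+|w|).\tag{16}
$$

For small $\varepsilon$ this gives $|x|+|u|\le C_0(|x_0|+|w|)$. By linearity, it remains to prove the contraction when $w=0$.

Let $e_t=(A+BK)^tx_0$, so that $f=e-G\mathbf Ke$. Define

$$
f^i=e-G_i\mathbf Ke,\qquad u^i=Q_if^i,\qquad x^i=f^i+G_iu^i.
$$

Then $u^i=\mathbf K_ix^i$. The difference $\zeta=x^i-e=G_i(u^i-\mathbf Ke)$ satisfies $\zeta_0=0$ and

$$
\zeta_{t+1}=(A_i+B_iK_i)\zeta_t+B_i(K_i-K)e_t.
$$

Hence $|x_H^i|\le(\beta\rho^H+2\beta^4H\rho^{H-1})|x_0|\le|x_0|/4$.

When $\lambda_i>0$, we have $|f^i-f|\le C\varepsilon|x_0|$. By (16), the actual trajectory $(x,u)$ therefore differs from $\sum_i\lambda_i(x^i,u^i)$ by at most $C\varepsilon|x_0|$. Choose $\varepsilon$ so that $C\varepsilon\le1/4$. $\square$

Part (a) of the last lemma uses impulses of geometrically increasing size, as in Chen and Hazan (2021) and Chen, Ghai, Hazan and Megretski (2021).

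**Lemma 8.** *An input sequence of length $kH$ and norm at most $D$ satisfying (10) exists in each of the following cases.*

*(a) $k=m$ and $D=C^m$.*

*(b) There are at most $N\ge2$ models, $k\ge1$ is arbitrary, and $D=C\sqrt{k\min\{m,N^2\}}\,N^{2/k}$.*

*Proof.* Apply impulses $v_1,\dots,v_k$ at times $0,H,\dots,(k-1)H$. For two models, let $\Delta_i$ be the difference between their block columns

$$
\operatorname{col}\left(A^{iH}B,\dots,A^{iH+H-1}B\right).
$$

Then $\|\Delta_i\|\le C^{i+1}$ and $\|G_M-G_{M'}\|\le H\|\Delta_0\|$. The $l$-th block of $R_M-R_{M'}$ is

$$
\delta_l=\sum_{i=0}^{l-1}\Delta_iv_{l-i}.
$$

It suffices to ensure that $\sum_l|\delta_l|^2\le1$ implies $\|\Delta_0\|\le\varepsilon/H$.

(a) Let $v_l$ be $\theta^l$ times the $l$-th coordinate vector, where $\theta\ge2$. The matrix with columns $\theta^{-l}\delta_l$ equals $\sum_{i=0}^{m-1}\theta^{-i}\Delta_iS^i$, where $S$ is the backward shift on $\mathbb R^m$. If $\sum_l|\delta_l|^2\le1$, its norm is at most $1/\theta$. Thus

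$$
\|\Delta_0\|\le\theta^{-1}+\sum_{i\ge1}C^{i+1}\theta^{-i},
$$

which is at most $\varepsilon/H$ for a $\theta$ depending only on $\beta$. The input has norm at most $2\theta^m$.

(b) For each unordered pair of models with $\|\Delta_0\|>\varepsilon/H$, choose a unit vector $p$ with $|\Delta_0^\top p|>\varepsilon/H$. The vectors $\Delta_0^\top p$ span a subspace of dimension $m'\le\min\{m,N^2\}$. Draw the $v_l$ independently from the centred isotropic Gaussian distribution on this subspace, with standard deviation $s=(H/\varepsilon)N^{2/k}$ in each direction.

Given the earlier impulses, $p^\top\delta_l$ is Gaussian with standard deviation greater than $N^{2/k}$. The conditional probability that $|\delta_l|\le1$ is therefore at most $N^{-2/k}$. All $k$ blocks are this small with probability at most $N^{-2}$. There are fewer than $N^2/2$ pairs, so (10) fails with probability less than $1/2$. By Markov's inequality, $\sum_l|v_l|^2>2km's^2$ has probability at most $1/2$. Some realization avoids both events. $\square$
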